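# FINITE ENERGY AND OPTIMAL PATHS IN WEIGHTED WASSERSTEIN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two path functionals of Brancolini, Buttazzo and Santambrogio, in which length in the Wasserstein space $\mathcal W_p(\Omega)$, $1\le p<\infty$, is weighted by a concave functional of the atoms or by the integral of a power of the density. For every closed convex $\Omega\subset\mathbb R^N$ with nonempty interior, we compute the least energy between two given measures, up to multiplicative constants, from the masses they give to balls. This yields a necessary and sufficient condition for the energy to be finite. When $\Omega$ is bounded or contains an open cone, in particular when $\Omega=\mathbb R^N$, the same condition characterizes the existence of an optimal path of finite energy. This holds for all exponents, including those for which infinity can be reached at finite cost.

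## 1. Introduction

Congestion and concentration in mass transportation can be modelled by following the moving mass as a curve of probability measures, and charging each piece of the curve according to the shape of the measure. This model was proposed by Brancolini, Buttazzo and Santambrogio in [8]. We ask which pairs of measures can be joined at finite cost, and whether a best path then exists.

Throughout, $\Omega\subset\mathbb R^N$ is closed and convex with nonempty interior, $m$ is the Lebesgue measure restricted to $\Omega$, and $1\le p<\infty$. A *path* is a Lipschitz curve $\gamma:[0,1]\to(\mathcal W_p(\Omega),w_p)$. With the convention $0\cdot\infty=0$, we set

$$\mathcal J(\gamma)=\int_0^1J(\gamma(t))|\gamma'|(t)\,dt,\qquad D(\mu_0,\mu_1)=\inf\{\mathcal J(\gamma):\gamma(0)=\mu_0,\ \gamma(1)=\mu_1\}.\tag{1.1}$$

The weight $J$ is one of

$$G_r\Big(\sum_j a_j\delta_{x_j}\Big)=\sum_j a_j^r\quad(0\le r<1),\qquad F_q(u\,m)=\int u^q\,dm\quad(q>1),$$

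where $a_j>0$ and the $x_j$ are distinct. Each is extended by $+\infty$ to all other measures.

For compact $\Omega$, it is proved in [8] that an optimal path of finite energy exists if $J(\mu_0)$ and $J(\mu_1)$ are finite, and that it exists for all pairs exactly when $r>1-1/N$, respectively $q<1+1/N$. For $\Omega=\mathbb R^N$, existence is obtained for $F_q$ with $q<1+1/N$. Three problems are left open there: to find conditions for linking two prescribed measures (Section 1), to find optimal paths in $\mathbb R^N$ for larger $q$, even between two $L^q$ densities (Remark 4.5), and to treat $G_r$ in $\mathbb R^N$ (end of Section 4). We solve all three.

Let $B(x,s)$ be the open Euclidean ball. For $\mu\in\mathcal W_p(\Omega)$, $x\in\Omega$ and $s,\lambda>0$ put

$$\Theta_\mu(x,s)=\begin{cases}\mu(B(x,s))^{r-1}&\text{if }J=G_r,\\[2pt] \big(\mu(B(x,s))/m(B(x,s))\big)^{q-1}&\text{if }J=F_q,\end{cases}$$

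$$\rho_{\mu,\lambda}(x)=\sup\{s>0:\ s^p<\lambda\,\Theta_\mu(x,s)\},$$

with $0^{r-1}=+\infty$ and $\sup\emptyset=0$. Finally let

$$R_\mu(\lambda)=\|\rho_{\mu,\lambda}\|_{L^p(\mu)},\qquad I(\mu)=\int_0^1R_\mu(\lambda)^{p+1}\,\frac{d\lambda}{\lambda^2}.$$

Concerning the value of the energy we prove the following.

- For every $\Omega$ as above and all $\mu_0,\mu_1\in\mathcal W_p(\Omega)$,
$$D(\mu_0,\mu_1)\asymp\sum_{i=0,1}\int_0^\infty\min\{R_{\mu_i}(\lambda),\,w_p(\mu_0,\mu_1)\}^{p+1}\,\frac{d\lambda}{\lambda^2},\tag{1.2}$$
where $\asymp$ means equality up to multiplicative constants. In particular, two distinct measures can be joined with finite energy if and only if $I(\mu_0)+I(\mu_1)<\infty$ (Theorem 3.1).
- For a compactly supported measure, the critical values of $r$ and $q$ are determined exactly by its Rényi dimensions (Theorem 3.7).

Concerning optimal paths we prove the following.

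- If $\Omega$ is bounded or contains an open cone, for instance if $\Omega=\mathbb R^N$, then for **every** $q>1$ two distinct measures are joined by an optimal path of finite $F_q$-energy if and only if $I(\mu_0)+I(\mu_1)<\infty$. For $G_r$ the same holds for every $r\in[0,1)$ and every $\Omega$ as above (Theorem 4.5).
- In particular, any two measures of $\mathcal W_p(\mathbb R^N)$ with $L^q$ densities are joined by an optimal path for $F_q$. Moreover, the threshold $r>1-1/N$ for $G_r$ remains valid in unbounded domains, with no extra moment assumption (Corollary 4.6).

For $F_q$ we do not decide attainment in some thin unbounded domains; see Remark 4.7.

The closest work after [8] is by Bianchini and Brancolini [6]. For $G_r$, they introduced a path dimension encoding the exponents for which a measure can be joined to a Dirac mass, and compared it with other dimensions. Our criterion also decides the critical exponent, which dimensions do not (Example 3.8), and it covers $F_q$. It gives a formula for the threshold, analogous to the formula of [10] for the quantization dimension. Other existence theorems for action functionals in metric spaces are in [9]. Ambrosio and Santambrogio [2] derived optimality conditions in the diffuse case and studied their self-similar solutions. To our knowledge, neither (1.2) nor existence in $\mathbb R^N$ for all $q$ was known.

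Several ingredients have precedents. The first part of Theorem 2.4 combines the lower bounds of [8, Theorems 3.5 and 3.16] with a multiscale construction as in [8, 15]. Its second part is the classical passage between $E$- and $K$-functionals [5, Chapter 7]. Acyclic optimal plans were used to estimate concave costs in [13]. For $r=0$ and $p=1$, the radius $\rho_{\mu,\lambda}$ is essentially the one introduced by Mettu and Plaxton [12] in facility location, and Proposition 3.3 extends estimates of [12, 4]. Convergence to a self-similar profile, which we use in Section 4, was proved by other methods for one-dimensional mean field games in [14].

## 2. The Abstract Framework

As in [8, Theorem 2.4], let $X$ carry two distances $d'\le d$. We assume that $d$-bounded sets are relatively $d'$-compact, and that $d$ and $J:X\to[0,+\infty]$ are lower semicontinuous with respect to $d'$. Lengths and Lipschitz constants refer to $d$, and $\mathcal J$, $D$ are defined by (1.1). Every path can be reparametrized by arc length [3], and this does not change its energy.

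A *ray* from $x$ is a $1$-Lipschitz curve $\sigma:[0,\infty)\to X$ with $\sigma(0)=x$. We set

$$V(x)=\inf\Big\{\int_0^\infty J(\sigma(s))\,ds:\ \sigma\text{ a ray from }x\Big\},\qquad h_x(t)=\inf\{J(y):d(x,y)\le t\}.$$

**Lemma 2.1.** *Let $\sigma_n$ be rays from $x$ and let $L_n\to L\in[0,\infty]$. Along a subsequence, $\sigma_n$ converges pointwise in $d'$ to a ray $\sigma$ from $x$, and*
$$\int_0^LJ(\sigma)\,ds\le\liminf_n\int_0^{L_n}J(\sigma_n)\,ds.$$

*Proof.* Apply the Ascoli–Arzelà theorem in $(X,d')$ on bounded intervals and take a diagonal subsequence. The limit is $1$-Lipschitz by the semicontinuity of $d$. The inequality follows from the semicontinuity of $J$ and Fatou's lemma. ∎

**Theorem 2.2.** (i) *If $V(x)<\infty$, the infimum defining it is attained, and every optimal ray $\sigma$ satisfies $V(\sigma(s))=\int_s^\infty J(\sigma(t))\,dt$ for all $s\geq 0$.*

(ii) *If $D(x_0,x_1)<V(x_0)+V(x_1)$, there is an optimal path from $x_0$ to $x_1$.*

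*Proof.* (i) Attainment follows from Lemma 2.1. If a tail of $\sigma$ were not optimal, replacing it would improve $\sigma$.

(ii) Parametrize a minimizing sequence by arc length on $[0,L_n]$, and extend each curve by the constant $x_1$. We may assume $L_n\to L\in[0,\infty]$. If $L=\infty$, apply Lemma 2.1 to the first halves of the curves and then to their reversed second halves. This gives $V(x_0)+V(x_1)\le D(x_0,x_1)$, a contradiction.

Hence $L<\infty$. The limit ray $\sigma$ equals $x_1$ on $(L,\infty)$, and so also at $L$. As $|\sigma'|\le1$, its energy on $[0,L]$ is at most $\int_0^LJ(\sigma)\,ds\le D(x_0,x_1)$. ∎

*Remark 2.3.* We have $V(x_0)\ge\int_0^\infty h_{x_0}\,dt$, so hypothesis (H2) of [8] forces $V(x_0)=\infty$. Thus (ii) contains Theorems 2.1 and 2.4 and Remark 2.3 of [8]. Comparison with a problem at infinity is an idea familiar from concentration-compactness.

To estimate $D$ we need a weak form of convexity.

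**(Q)** Any $x,y$ with $J(x),J(y)<\infty$ are joined by a path of length $d(x,y)$ along which $J\le J(x)+J(y)$.

For $\lambda>0$ we put
$$E_x(\lambda)=\inf_{y\in X}\{d(x,y)^p+\lambda J(y)\}.$$

**Theorem 2.4.** *Assume* (Q), *and let $\delta=d(x_0,x_1)>0$. Then*
$$\int_0^{\delta/2}(h_{x_0}+h_{x_1})\,dt\le D(x_0,x_1)\le11\int_0^{\delta/2}(h_{x_0}+h_{x_1})\,dt.\tag{2.1}$$
*Moreover, with constants depending only on $p$,*
$$D(x_0,x_1)\asymp\sum_{i=0,1}\int_0^\infty\min\{E_{x_i}(\lambda)^{1/p},\delta\}^{p+1}\frac{d\lambda}{\lambda^2}.\tag{2.2}$$

*Proof.* A path from $x_0$ to $x_1$ has length $L\ge\delta$. In arc length it satisfies $J(\gamma(t))\ge h_{x_0}(t)$ and $J(\gamma(L-t))\ge h_{x_1}(t)$. This gives the first inequality in (2.1).

For the second we may suppose the integral finite, so that the nonincreasing functions $h_{x_i}$ are finite on $(0,\infty)$. Fix $\varepsilon>0$, let $t_k=2^{-k}\delta$ for $k\ge1$, and choose $y_k^i$ with
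$$d(x_i,y^i_k)\le t_k,\qquad J(y_k^i)\le h_{x_i}(t_k)+\varepsilon .$$
Using (Q), join consecutive points of the chain $\dots,y_2^0,y_1^0,y_1^1,y_2^1,\dots$. The middle arc has length at most $4t_1$, and the arc between $y^i_k$ and $y^i_{k+1}$ has length at most $\frac32t_k$. The total length is finite, so we obtain a path from $x_0$ to $x_1$. The two arcs meeting at $y_k^i$ have total length at most $\frac{11}2t_k$. Therefore
$$D(x_0,x_1)\le\frac{11}2\sum_{i,k}t_k\big(h_{x_i}(t_k)+\varepsilon\big).$$
Since $t_kh_{x_i}(t_k)\le2\int_{t_{k+1}}^{t_k}h_{x_i}\,dt$, letting $\varepsilon\to0$ proves (2.1).

Now fix $x$. The set $\{t>0:t^p<\lambda h_x(t)\}$ is an interval, possibly empty, with endpoints $0$ and $\tau(\lambda)$. We claim that
$$\tau(\lambda)^p\le E_x(\lambda)\le2\tau(\lambda)^p.\tag{2.3}$$
If $t<\tau(\lambda)$, each $y$ satisfies either $d(x,y)>t$ or $\lambda J(y)\ge\lambda h_x(t)>t^p$. If $t>\tau(\lambda)$, then $E_x(\lambda)\le t^p+\lambda h_x(t)\le2t^p$. This proves (2.3). By Tonelli's theorem, for $a>0$,
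$$\int_0^\infty\min\{\tau(\lambda),a\}^{p+1}\frac{d\lambda}{\lambda^2}=(p+1)\int_0^at^p\int_{t^p/h_x(t)}^\infty\frac{d\lambda}{\lambda^2}\,dt=(p+1)\int_0^ah_x\,dt .$$
Taking $a=\delta/2$ and using (2.1) and (2.3) gives (2.2). ∎

## 3. The Energy in Wasserstein Spaces

We now take $X=\mathcal W_p(\Omega)$ and $d=w_p$. For $d'$ we take the bounded Lipschitz distance, which metrizes narrow convergence. The assumptions of Section 2 hold: see [8, Section 4] for the distances and [7] for the semicontinuity of $J$.

Since $\Theta_\mu(x,\cdot)$ is left continuous, the supremum defining $\rho_{\mu,\lambda}$ may be taken over rational $s$. Hence $\rho_{\mu,\lambda}$ is a Borel function. We write $\rho$ for it when $\mu$ and $\lambda$ are fixed.

**Theorem 3.1.** *Estimate* (1.2) *holds for all $\mu_0,\mu_1\in\mathcal W_p(\Omega)$. The constants depend only on $p$ if $J=G_r$, and only on $N,p,q$ if $J=F_q$. If $\mu_0\ne\mu_1$, then*
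$$D(\mu_0,\mu_1)<\infty\iff I(\mu_0)+I(\mu_1)<\infty .$$

*Proof.* In Sections 3.1 and 3.2 we verify, for both weights, condition (Q) and the estimate
$$E_\mu(\lambda)\asymp R_\mu(\lambda)^p.\tag{3.1}$$
Then (1.2) follows from (2.2), the case $\mu_0=\mu_1$ being trivial. The function $R_\mu$ is nondecreasing, and it is finite by (3.1). So for fixed $\delta>0$ the functions $\min\{R_\mu,\delta\}$ and $R_\mu$ are comparable on $(0,1]$. The part of (1.2) with $\lambda>1$ is always finite, and the last assertion follows. ∎

Given a transport plan $\pi$, let $\pi_t$ be its image under $(x,y)\mapsto(1-t)x+ty$. If $\pi$ is optimal between $\mu$ and $\nu$, then $t\mapsto\pi_t$ is a path in $\mathcal W_p(\Omega)$ of length $w_p(\mu,\nu)$. We shall use the following consequence of tightness and lower semicontinuity.

**(S)** Suppose that $\mu_n\to\mu$ and $\nu_n\to\nu$ in $w_p$, and that $\pi^n$ are plans between $\mu_n$ and $\nu_n$ with $\int|x-y|^pd\pi^n\to w_p(\mu,\nu)^p$. Then a subsequence converges narrowly to an optimal plan $\pi$, and along it $J(\pi_t)\le\liminf_nJ(\pi_t^n)$ for every $t$.

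### 3.1. First case: $J=G_r$

**Lemma 3.2.** *The weight $G_r$ satisfies* (Q).

*Proof.* First let $\mu=\sum a_i\delta_{x_i}$ and $\nu=\sum b_j\delta_{y_j}$ be finite sums. Choose an optimal plan $(\pi_{ij})$ that is an extreme point of the polytope of plans. The bipartite graph with edges $\{(i,j):\pi_{ij}>0\}$ has no cycle, since along a cycle we could add and subtract a small mass alternately, with either sign.

Choose a root in each component of the graph, and assign to each edge its endpoint farther from the root. This assignment is injective, and the mass of an edge does not exceed the mass of the assigned vertex. By the subadditivity of $a\mapsto a^r$,
$$G_r(\pi_t)\le\sum_{\pi_{ij}>0}\pi_{ij}^r\le\sum_ia_i^r+\sum_jb_j^r .$$

For infinite sums, move all the atoms after the $n$-th onto the first one. This does not increase $G_r$, and the resulting measures converge in $w_p$. We conclude by (S). ∎

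**Proposition 3.3.** *For $J=G_r$,*
$$\frac{R_\mu(\lambda)^p}{3\cdot2^{p-1}}\le E_\mu(\lambda)\le(8^p+18^p)R_\mu(\lambda)^p .$$

*Proof.* The function $\psi_x(s)=s^p\mu(B(x,s))^{1-r}$ is nondecreasing, and $\rho(x)=\sup\{s:\psi_x(s)<\lambda\}$. Hence $\lambda^{1/p}\le\rho<\infty$. Since $\psi_y(s+|x-y|)\ge\psi_x(s)$, the function $\rho$ is $1$-Lipschitz.

*Lower bound.* Let $\nu=\sum a_j\delta_{y_j}$, and write an optimal plan between $\mu$ and $\nu$ as $\sum\mu^j\otimes\delta_{y_j}$. Put
$$e_j=\int|x-y_j|^pd\mu^j+\lambda a_j^r,\qquad s_j=(2e_j/a_j)^{1/p}.$$
By Chebyshev's inequality, $\mu(B(y_j,s_j))\ge a_j/2$. Thus
$$\psi_{y_j}(s_j)\ge2\lambda a_j^{r-1}(a_j/2)^{1-r}\ge\lambda ,$$
so $\rho(y_j)\le s_j$ and $\rho(x)\le s_j+|x-y_j|$. It follows that $\int\rho^pd\mu^j\le3\cdot2^{p-1}e_j$. We sum over $j$ and note that $\sum e_j=w_p(\mu,\nu)^p+\lambda G_r(\nu)$.

*Upper bound.* The sets $A_k=\{x\in\Omega:2^k\le\rho(x)<2^{k+1}\}$ are empty for all sufficiently negative $k$. By induction on $k$, choose a maximal set $Z_k\subset A_k$ each point of which has distance at least $2^{k+3}$ from all other points of $\bigcup_{j\le k}Z_j$. The set $Z=\bigcup_k Z_k$ then satisfies
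$$\operatorname{dist}(x,Z)\le8\rho(x)\quad(x\in\Omega),\qquad|z-z'|>4\rho(z)\quad(z,z'\in Z,\ z\ne z').$$
In particular $Z$ is locally finite. Let $T:\Omega\to Z$ be a Borel nearest point map, and put $\nu=T_\#\mu$. Then $w_p(\mu,\nu)\le8R_\mu(\lambda)$.

The cell $C_z=T^{-1}(z)$ contains $\Omega\cap B(z,2\rho(z))$, and $\psi_z(2\rho(z))\ge\lambda$. For $x\in C_z$ we also have $\rho(z)\le\rho(x)+|x-z|\le9\rho(x)$. Hence
$$\lambda\mu(C_z)^{r-1}\le(2\rho(z))^p\le18^p\rho(x)^p\qquad(x\in C_z).$$
Integrating over $C_z$ with respect to $\mu$ and summing over $z$ gives $\lambda G_r(\nu)\le18^pR_\mu(\lambda)^p$. ∎

### 3.2. Second case: $J=F_q$

**Lemma 3.4.** *If $F_q(\mu),F_q(\nu)<\infty$, there is an optimal plan $\pi$ between $\mu$ and $\nu$ with $F_q(\pi_t)\le(1-t)F_q(\mu)+tF_q(\nu)$ for all $t\in[0,1]$. In particular* (Q) *holds.*

*Proof.* For $p>1$ this is McCann's displacement convexity [11], in the form of [1, Proposition 9.3.9].

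For $p=1$, let $\mu_n,\nu_n$ be the normalized restrictions of $\mu,\nu$ to $B(0,n)$. They converge in $w_1$, and the values of $F_q$ converge too. As the supports are compact, we can choose $p_n>1$ with $w_{p_n}(\mu_n,\nu_n)\le w_1(\mu_n,\nu_n)+1/n$. Now apply (S) to the plans given by the case of exponent $p_n$. ∎

**Proposition 3.5.** *For $J=F_q$, estimate* (3.1) *holds with constants depending only on $N,p,q$.*

*Proof.* By the convexity of $\Omega$,
$$m(B(x,as))\le a^Nm(B(x,s))\qquad(x\in\Omega,\ a\ge1).\tag{3.2}$$
Clearly $\rho<\infty$. By the differentiation theorem for Radon measures, $m(B(x,s))/\mu(B(x,s))$ has a finite limit as $s\to0$ for $\mu$-a.e. $x$. So $\rho>0$ $\mu$-a.e. For $k\in\mathbb Z$ put
$$A_k=\{x\in\Omega:2^k<\rho(x)\le2^{k+1}\},\qquad\ell_k=(2^{kp}/\lambda)^{1/(q-1)}.$$
Then $R_\mu(\lambda)^p\asymp\sum_k2^{kp}\mu(A_k)$.

*Lower bound.* Let $\pi$ be an optimal plan between $\mu$ and $\nu=u\,m$, and set
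$$g(x,y)=|x-y|^p+\lambda u(y)^{q-1},\qquad\eta=2^{-(N+1)(q-1)}.$$
Thus $\int g\,d\pi=w_p(\mu,\nu)^p+\lambda F_q(\nu)$.

Each point of $A_k$ is the centre of a ball $B$ with radius in $(2^k,2^{k+1}]$ and $\mu(B)>\ell_km(B)$. Decreasing the radius slightly, we may assume $\mu(\partial B)=0$. If $x\in B$ and $g(x,y)<\eta2^{kp}$, then $y$ lies in the doubled ball $2B$ and $u(y)<2^{-N-1}\ell_k$. By (3.2), the $\pi$-measure of such pairs is at most $2^{-N-1}\ell_km(2B)\le\mu(B)/2$. Therefore
$$\mu(B)\le2\pi\big(\{(x,y):x\in B,\ g(x,y)\ge\eta2^{kp}\}\big).$$
The Besicovitch covering theorem gives $\mu(A_k)\le C\pi(\{g\ge\eta2^{kp}\})$. Multiplying by $2^{kp}$ and summing over $k$, we obtain $R_\mu(\lambda)^p\le C\int g\,d\pi$. In particular $R_\mu(\lambda)<\infty$.

*Upper bound.* Spread the mass at each $x\in A_k$ uniformly over $\Omega\cap B(x,2^{k+1})$. This produces a measure $\nu=u\,m$ with $w_p(\mu,\nu)\le2R_\mu(\lambda)$, where
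$$u=\sum_ku_k,\qquad u_k(y)=\int_{A_k\cap B(y,2^{k+1})}\frac{d\mu(x)}{m(B(x,2^{k+1}))},\qquad\int u_k\,dm=\mu(A_k).$$
Suppose $u_k(y)>0$. Fix a point $\bar x$ in the domain of integration and let $B'=B(\bar x,2^{k+2})$. Every $x$ in that domain satisfies $x\in B'\subset B(x,2^{k+3})$. By (3.2), and because $2^{k+2}>\rho(\bar x)$,
$$u_k(y)\le4^N\frac{\mu(B')}{m(B')}\le4^N\ell_{k+2}.$$
As $(\ell_k)$ is an increasing geometric sequence, $U_k=\sum_{j\le k}u_j$ satisfies $U_k\le C\ell_k$. Hence
$$\lambda u^q=\lambda\sum_k(U_k^q-U_{k-1}^q)\le\lambda q\sum_kU_k^{q-1}u_k\le C\sum_k2^{kp}u_k .$$
Integration gives $\lambda F_q(\nu)\le CR_\mu(\lambda)^p$. ∎

### 3.3. The critical exponents

In this subsection $\mu$ has compact support, and constants may depend on $\mu$ and $\Omega$. Put
$$\theta=\frac p{p+1},\qquad P(s)=\int\big(s\,\Theta_\mu(x,s)\big)^\theta d\mu(x).$$

**Lemma 3.6.** *If $\sum_{k\ge0}P(2^{-k})<\infty$, then $I(\mu)<\infty$. If $I(\mu)<\infty$, then $P(s)\le C\log(e/s)$ for $0<s\le1$.*

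*Proof.* Let $\kappa=N(1-r)$ or $\kappa=N(q-1)$, according to the weight. Then
$$\int\Theta_\mu(x,s)\,d\mu(x)\le C\min\{s,1\}^{-\kappa}.\tag{3.3}$$
For $F_q$ this follows from $m(B(x,s))\ge C^{-1}\min\{s,1\}^N$ on $\operatorname{spt}\mu$. For $G_r$, a partition into cubes of diameter less than $s$ gives $\int\mu(B(x,s))^{-1}d\mu\le C\min\{s,1\}^{-N}$, and we apply Jensen's inequality. In particular $P$ is finite.

For $\lambda\le1$ and $x\in\operatorname{spt}\mu$, the radii $\rho_{\mu,\lambda}(x)$ are bounded by a constant $s_0$. If $s^p<\lambda\Theta_\mu(x,s)$, then some $t\in2^{\mathbb Z}\cap[s/2,2s]$ satisfies $t^p<C\lambda\Theta_\mu(x,t)$: round $s$ down for $G_r$, and round it up and use (3.2) for $F_q$. Therefore
$$\rho_{\mu,\lambda}(x)^p\le2^p\sum_{t\in2^{\mathbb Z},\ t\le2s_0}t^p\,\mathbf 1_{\{t^p<C\lambda\Theta_\mu(x,t)\}}.$$
Since $p(1-\theta)=\theta$, the norm of the general term in $L^{1/\theta}((0,1),\lambda^{-2}d\lambda)$ is at most $C(t\Theta_\mu(x,t))^\theta$. Minkowski's inequality, applied to the sum and to the integral in $x$, gives $I(\mu)^\theta\le C\sum_tP(t)$. This proves the first assertion.

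For the second, let $s\le1$, $a\ge2$ and $\lambda=s^{p+1}/a$. On the set $H_a=\{x:s\Theta_\mu(x,s)>a\}$ we have $\rho_{\mu,\lambda}\ge s$. Restricting the integral $I(\mu)$ to $(\lambda,2\lambda)$, we find
$$s^{p+1}\mu(H_a)^{1/\theta}\le R_\mu(\lambda)^{p+1}\le2\lambda I(\mu).$$
Thus $\mu(H_a)\le Ca^{-\theta}$. By (3.3) we also have $\mu(H_a)\le Cs^{-\kappa}/a$. Let $A=2s^{-\kappa/(1-\theta)}$. In
$$P(s)=\theta\int_0^\infty a^{\theta-1}\mu(H_a)\,da$$
use $\mu(H_a)\le1$ on $(0,2)$, the first bound on $(2,A)$ and the second on $(A,\infty)$. This gives $P(s)\le C\log(e/s)$. ∎

For $\beta\ne1$, the upper and lower *Rényi dimensions* $\overline{\dim}_\beta\,\mu$ and $\underline{\dim}_\beta\,\mu$ are the upper and lower limits as $s\to0$ of
$$\Delta_\beta(s)=\frac{\log\int\mu(B(x,s))^{\beta-1}d\mu(x)}{(\beta-1)\log s}.$$
By Jensen's inequality they are nonincreasing in $\beta$.

**Theorem 3.7.** *Let $\mu$ have compact support, and set*
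$$\chi=\begin{cases}(1-r)\,\overline{\dim}_{1-\theta(1-r)}\,\mu&\text{if }J=G_r,\\[2pt](q-1)\big(N-\underline{\dim}_{1+\theta(q-1)}\,\mu\big)&\text{if }J=F_q.\end{cases}$$
*Then $I(\mu)<\infty$ if $\chi<1$, and $I(\mu)=\infty$ if $\chi>1$. In particular, the infimum $r^*$ of the exponents $r\in[0,1)$ for which $\mu$ can be joined to a Dirac mass with finite $G_r$-energy is given by*
$$\frac1{1-r^*}=\inf\Big\{k\in[1,\infty):\ \overline{\dim}_{1-\frac p{(p+1)k}}\,\mu<k\Big\}.\tag{3.4}$$

*Proof.* With $\beta$ equal to the index appearing in $\chi$, we have for $s<1$, respectively,
$$P(s)=s^{\theta[1-(1-r)\Delta_\beta(s)]},\qquad P(s)\asymp s^{\theta[1-(q-1)(N-\Delta_\beta(s))]}.$$
So the first assertion follows from Lemma 3.6.

For $G_r$, Dirac masses have finite $I$. Write $r=1-1/k$. By Theorem 3.1, the inequality $\overline{\dim}_{1-\theta/k}\,\mu<k$ is sufficient for $\mu$ to be joined to a Dirac mass, and the corresponding non-strict inequality is necessary. The left-hand side is nonincreasing in $k$, so the two conditions define sets with the same infimum. ∎

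**Example 3.8.** The case $\chi=1$ is decided by Theorem 3.1. Suppose that
$$\mu(B(x,s))\asymp s^k\log^\xi(e/s)\qquad(x\in\operatorname{spt}\mu,\ 0<s\le1),$$
so that all Rényi dimensions equal $k$. Take $r=1-1/k$ (if $k\ge1$) or $q=1+1/(N-k)$ (if $k<N$). Then $\Theta_\mu\asymp s^{-1}\log^{-\zeta}(e/s)$, with $\zeta=\xi/k$ or $\zeta=-\xi/(N-k)$. Hence $R_\mu(\lambda)^{p+1}\asymp\lambda\log^{-\zeta}(e/\lambda)$ for small $\lambda$.

So $I(\mu)<\infty$ exactly when $\xi>k$ in the first case, and exactly when $\xi<k-N$ in the second. The case $\xi=0$ shows that the endpoint $r=1-1/k$ must be excluded in [8, Remark 3.7].

## 4. Optimal Paths in Unbounded Domains

After a translation we assume $0\in\Omega$. As $s\to\infty$, the closed sets $s^{-1}\Omega$ decrease to the recession cone $K$ of $\Omega$. We have $K\subset\Omega$ and $\Omega+K\subset\Omega$. We say that $\Omega$ *contains an open cone* if $K$ has nonempty interior.

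Write $F=F_q$, regarded as a functional on all of $\mathcal W_p(\mathbb R^N)$, and put $\alpha=N(q-1)$ and $|\nu|_p=w_p(\nu,\delta_0)$. If $S_a\nu$ denotes the image of $\nu$ under $x\mapsto ax$, then
$$F(S_a\nu)=a^{-\alpha}F(\nu),\qquad|S_a\nu|_p=a|\nu|_p .$$
Thus for $\alpha>1$ an $L^q$ density in $\mathbb R^N$ can be dilated to infinity at finite cost, and hypothesis (H2) of [8] fails. We show that passing through infinity is nevertheless never optimal. Along suitable times, any two optimal rays approach the same self-similar profile, and it is cheaper to cross from one to the other than to follow both to the end.

In Lemmas 4.1–4.3 and Proposition 4.4 we assume that $\Omega$ contains an open cone and that $\alpha>1$.

**Lemma 4.1.** *The problem*
$$c=\min\{F(\nu):\nu\in\mathcal W_p(K),\ |\nu|_p\le1\}$$
*has a unique solution $b$. Moreover $0<c<\infty$ and $|b|_p=1$.*

*If $\nu_n\in\mathcal W_p(\Omega)$, $s_n\to\infty$ and $\limsup_n|\nu_n|_p/s_n\le1$, then*
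$$\liminf_ns_n^\alpha F(\nu_n)\ge c .$$
*If in addition $s_n^\alpha F(\nu_n)\to c$, then $w_p(S_{1/s_n}\nu_n,b)\to0$.*

*Proof.* The admissible set is narrowly compact and convex, and it contains a bounded density because $K$ has interior points. Since $F$ is positive, lower semicontinuous and strictly convex on its domain, there is a unique minimizer and $0<c<\infty$. If $|b|_p<1$, a dilation would lower $F$.

The measures $\tilde\nu_n=S_{1/s_n}\nu_n$ are tight, and $F(\tilde\nu_n)=s_n^\alpha F(\nu_n)$. Each narrow limit point is supported in $s^{-1}\Omega$ for every $s$, hence in $K$, and has $p$-th moment at most $1$. The lower bound follows by semicontinuity.

If $F(\tilde\nu_n)\to c$, every limit point equals $b$. Also
$$1=|b|_p\le\liminf_n|\tilde\nu_n|_p\le\limsup_n|\tilde\nu_n|_p\le1 .$$
Narrow convergence together with convergence of the $p$-th moments implies convergence in $w_p$ [1, Section 7.1]. ∎

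The exact constant in the next inequality is essential.

**Lemma 4.2.** *For every $\nu\in\mathcal W_p(\Omega)$,*
$$V(\nu)\le\frac{c^{1/\alpha}}{\alpha-1}\,F(\nu)^{1-1/\alpha}.$$

*Proof.* We may assume $F(\nu)<\infty$. Let $a=(c/F(\nu))^{1/\alpha}$, so that $F(S_ab)=F(\nu)$. Let $\pi$ be the plan between $\nu$ and $S_ab$ given by Lemma 3.4, and let $\sigma(s)$ be the image of $\pi$ under $(x,y)\mapsto x+sy/a$.

Since $\Omega+K\subset\Omega$ and $|S_ab|_p=a$, the curve $\sigma$ is a ray from $\nu$ in $\mathcal W_p(\Omega)$. Moreover $\sigma(s)=S_{1+s/a}\,\pi_t$ with $t=s/(a+s)$. Thus $F(\sigma(s))\le(1+s/a)^{-\alpha}F(\nu)$, and integration gives $V(\nu)\le aF(\nu)/(\alpha-1)$. ∎

**Lemma 4.3.** *If $V(\mu)<\infty$ and $\sigma$ is an optimal ray from $\mu$, then*
$$\int_s^\infty F(\sigma(t))\,dt\le\int_s^\infty c\,t^{-\alpha}dt\qquad\text{for all }s>0 .$$

*Proof.* Define a positive, locally absolutely continuous function $z$ on $[0,\infty)$ by
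$$\int_s^\infty F(\sigma(t))\,dt=\frac{c}{\alpha-1}\,z(s)^{1-\alpha}.$$
Differentiation gives $F(\sigma)=cz^{-\alpha}z'$ a.e.

By Theorem 2.2(i), the integral above equals $V(\sigma(s))$. So Lemma 4.2 gives $cz^{1-\alpha}\le c^{1/\alpha}F(\sigma)^{1-1/\alpha}$, that is, $F(\sigma)\ge cz^{-\alpha}$. Hence $z'\ge1$ a.e., and $z(s)\ge s$, which is the claim. ∎

**Proposition 4.4.** *If $V(\mu_0)$ and $V(\mu_1)$ are finite, then*
$$D(\mu_0,\mu_1)<V(\mu_0)+V(\mu_1).$$

*Proof.* Let $\sigma_i$ be an optimal ray from $\mu_i$. Since $|\sigma_i(s)|_p\le|\mu_i|_p+s$, Lemma 4.1 gives
$$\liminf_{s\to\infty}s^\alpha F(\sigma_i(s))\ge c\qquad(i=0,1).\tag{4.1}$$
By Lemma 4.3, the function $F(\sigma_0(t))+F(\sigma_1(t))-2ct^{-\alpha}$ has nonpositive integral on every half-line $(s,\infty)$ with $s>0$. So it is nonpositive along some sequence $s_n\to\infty$.

Together with (4.1), this forces $s_n^\alpha F(\sigma_i(s_n))\to c$ for both $i$. By Lemma 4.1, both sequences $S_{1/s_n}\sigma_i(s_n)$ converge to $b$ in $w_p$. Hence
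$$w_p(\sigma_0(s_n),\sigma_1(s_n))=o(s_n).$$
By Lemma 3.4, these two measures are joined by a path of energy $o(s_n^{1-\alpha})$. On the other hand, (4.1) shows that for large $n$
$$\sum_{i=0,1}\int_{s_n}^\infty F(\sigma_i(t))\,dt\ge\frac c{\alpha-1}\,s_n^{1-\alpha}.$$

Now follow $\sigma_0$ up to time $s_n$, cross to $\sigma_1(s_n)$, and return to $\mu_1$ along $\sigma_1$. Since rays have speed at most $1$, this gives
$$D(\mu_0,\mu_1)\le V(\mu_0)+V(\mu_1)-\frac c{\alpha-1}\,s_n^{1-\alpha}+o(s_n^{1-\alpha}).$$
The claim follows by taking $n$ large. ∎

We return to a general closed convex $\Omega$ with nonempty interior, and to arbitrary exponents.

**Theorem 4.5.** *Suppose that one of the following holds:*

(a) *$J=G_r$, with $0\le r<1$;*

(b) *$J=F_q$ and $\int_1^\infty m(B(0,s))^{1-q}ds=\infty$, as is the case if $\Omega$ is bounded or $q\le1+1/N$;*

(c) *$J=F_q$, with any $q>1$, and $\Omega$ contains an open cone.*

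*Then two distinct measures $\mu_0,\mu_1\in\mathcal W_p(\Omega)$ are joined by an optimal path of finite energy if and only if $I(\mu_0)+I(\mu_1)<\infty$.*

*Proof.* By Theorems 3.1 and 2.2, it suffices to show that $D(\mu_0,\mu_1)<\infty$ implies $D(\mu_0,\mu_1)<V(\mu_0)+V(\mu_1)$. This is trivial when the right-hand side is infinite.

In case (a) we have $G_r\ge1$, so $V\equiv\infty$.

In case (b), let $\sigma$ be a ray from $\mu$ and put $B_s=B(0,2(s+|\mu|_p))$. Chebyshev's inequality gives $\sigma(s)(B_s)\ge1/2$. By Jensen's inequality, $F(\sigma(s))\ge2^{-q}m(B_s)^{1-q}$. Again $V\equiv\infty$.

In case (c) we may assume $\alpha>1$ by (b), and Proposition 4.4 applies. ∎

**Corollary 4.6.** (i) *For every $q>1$, any two measures of $\mathcal W_p(\mathbb R^N)$ with densities in $L^q$ are joined by an optimal path of finite $F_q$-energy.*

(ii) *For every closed convex $\Omega$ with nonempty interior, all pairs in $\mathcal W_p(\Omega)$ are joined by an optimal path of finite $G_r$-energy if and only if $r>1-1/N$.*

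*Proof.* By Theorems 3.1 and 4.5, only the finiteness of $D$ is in question. In (i) it follows from Lemma 3.4.

For (ii), let $r>1-1/N$, so in particular $r>0$, and let $\mu\in\mathcal W_p(\Omega)$. Put $\Omega_0=\Omega\cap B(0,1)$ and $\Omega_j=\Omega\cap (B(0,2^j)\setminus B(0,2^{j-1}))$ for $j\ge1$. The masses $a_j=\mu(\Omega_j)$ satisfy $M=\sum_j2^{jp}a_j<\infty$. Hence $\sum_ja_j^r\le M^r\sum_j2^{-jpr}<\infty$.

Given $\varepsilon\in(0,1]$, divide each $\Omega_j$ into at most $C\varepsilon^{-N}$ Borel sets of diameter at most $\varepsilon2^j$, and move the mass of each set to one of its points. By concavity, the resulting measure $\nu$ satisfies
$$w_p(\mu,\nu)\le\varepsilon M^{1/p},\qquad G_r(\nu)\le C\varepsilon^{-N(1-r)}\sum_ja_j^r .$$
Thus $h_\mu(t)=O(t^{-N(1-r)})$ as $t\to0$. As $N(1-r)<1$, (2.1) shows that $D$ is always finite.

Conversely, let $r\le1-1/N$ and let $\mu$ be uniform on a ball contained in $\Omega$. Then $\Theta_\mu(x,s)\ge1/(Cs)$ for $s\le1$. So $R_\mu(\lambda)^{p+1}\ge\lambda/C$ for small $\lambda$, and $I(\mu)=\infty$. ∎

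*Remark 4.7.* Theorem 4.5 covers all exponents in the two settings of [8], namely compact convex sets and $\mathbb R^N$. It leaves out $F_q$ on unbounded convex sets that contain no open cone and for which the integral in (b) converges, such as a planar strip with $q>2$. There Theorem 3.1 still decides whether $D$ is finite, but we have not proved that the infimum is attained.

## References

1. L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, Basel, 2005.
2. L. Ambrosio and F. Santambrogio, *Necessary optimality conditions for geodesics in weighted Wasserstein spaces*, Rend. Lincei Mat. Appl. **18** (2007), 23–37.
3. L. Ambrosio and P. Tilli, *Topics on Analysis in Metric Spaces*, Oxford University Press, Oxford, 2004.
4. M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler, *Facility location in sublinear time*, ICALP 2005, Lecture Notes in Comput. Sci. **3580**, Springer, 866–877.
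5. J. Bergh and J. Löfström, *Interpolation Spaces. An Introduction*, Springer, Berlin, 1976.
6. S. Bianchini and A. Brancolini, *Estimates on path functionals over Wasserstein spaces*, SIAM J. Math. Anal. **42** (2010), 1179–1217.
7. G. Bouchitté and G. Buttazzo, *New lower semicontinuity results for nonconvex functionals defined on measures*, Nonlinear Anal. **15** (1990), 679–692.
8. A. Brancolini, G. Buttazzo, and F. Santambrogio, *Path functionals over Wasserstein spaces*, J. Eur. Math. Soc. **8** (2006), 415–434.
9. L. Brasco, *Curves of minimal action over metric spaces*, Ann. Mat. Pura Appl. **189** (2010), 95–125.
10. M. Kesseböhmer, A. Niemann, and S. Zhu, *Quantization dimensions of compactly supported probability measures via Rényi dimensions*, arXiv:2205.15776.
11. R. J. McCann, *A convexity principle for interacting gases*, Adv. Math. **128** (1997), 153–179.
12. R. R. Mettu and C. G. Plaxton, *The online median problem*, SIAM J. Comput. **32** (2003), 816–832.
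13. J.-M. Morel and F. Santambrogio, *Comparison of distances between measures*, Appl. Math. Lett. **20** (2007), 427–432.
14. S. Munoz, *Self-similar intermediate asymptotics for first-order mean field games*, arXiv:2404.02623.
15. Q. Xia, *Optimal paths related to transport problems*, Commun. Contemp. Math. **5** (2003), 251–279.
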